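\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\nd}{\mathrm{nd}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\qed}{\hfill$\square$}

\title{What a Quantile Graph Identifies:\\ Separation, Faithfulness and Markov Equivalence for QuACC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile graphs are meant to display dependence that is present at some quantile levels and absent at others. They can be learned by running the PC algorithm with QuACC, a measure of conditional quantile concordance. However, null concordance is not conditional independence, so classical theory does not say what the output represents. We develop a nonparametric theory in which each edge of a directed acyclic graph is labelled by the levels at which the parent can move the child's conditional quantile. We give a graphical criterion, band separation, that is sound and complete for null concordance. Under this criterion a conditioned collider can stay closed, and an edge can create concordance at levels where it does not act. We prove that, on an open dense set of distributions, the QuACC graph at level $\tau$ is exactly the skeleton of the edges acting at $\tau$. Finally, we characterize Markov equivalence. Concordance generically identifies all the parents of any variable that has a quantile-specific parent, even when the distribution satisfies no conditional independence.
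\end{abstract}

\section{Introduction}

In biological systems, one variable often affects only part of the distribution of another. A stressor may raise the upper quantiles of a biomarker and leave its median unchanged. To find such relationships among many variables, \citet{khan} proposed the Quantile Association via Conditional Concordance (QuACC),
\[
\rho_\tau(Y,X\mid Z)=\begin{cases}
P\{Y>Q_Y(\tau\mid Z),\ X>Q_X(\tau\mid Z)\}, & \tau\ge 0.5,\\
P\{Y<Q_Y(\tau\mid Z),\ X<Q_X(\tau\mid Z)\}, & \tau<0.5.
\end{cases}
\]
They use a test of $\rho_\tau=\min(\tau,1-\tau)^2$ in the adjacency phase of the PC algorithm \citep{sgs}. This yields one graph for each level $\tau$, called a QuACC graphical model (QGM).

The ordinary PC algorithm rests on three facts about directed acyclic graphs (DAGs). First, d-separation gives exactly the conditional independences that a DAG implies \citep{gp,meek}. Second, other independences are exceptional \citep{meek,bfm}. Third, two DAGs are indistinguishable exactly when they share a skeleton and v-structures \citep{vp}. These facts do not explain a QGM. Indeed, if null QuACC always coincided with d-separation, the QGM would be the same at every level.

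In this paper we prove counterparts of all three facts for quantile graphs, with no assumption on functional form.
\begin{enumerate}
\item A criterion called band separation gives exactly the QuACCs that are forced to be null (Theorem~\ref{t:sep}).
\item The QuACCs needed for structure learning are non-null on an open dense set of distributions (Theorem~\ref{t:gen}). On this set the QGM at level $\tau$ is the skeleton of the edges that act at $\tau$ (Corollary~\ref{c:qgm}).
\item Quantile concordance identifies more than the usual equivalence class, and we determine exactly how much more (Theorem~\ref{t:eq}). In a model with no conditional independence constraints, a single level can determine almost the whole causal order (Corollary~\ref{c:order}).
\end{enumerate}
We allow the two variables to be compared at different levels, an extension that \citet{khan} leave for future work.

QuACC is related to the quantile odds ratio of \citet{lcf}. It is determined by the partial copula, which \citet{bergsma} and \citet{ph} use to test conditional independence. \citet{amk} show that PC with quantile-residual tests is correct under the assumption that every null is a d-separation. Our subject is the nulls that are not d-separations.

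The quantile graphs of \citet{bcc} and \citet{akt} condition on all remaining variables. The closest directed model is that of \citet{sagar}, who take one conditional quantile to be linear in the parents and prove identifiability for an asymmetric Laplace working likelihood. \citet{chikahara} studies separate mean and variance graphs. The idea that an asymmetric, weak form of independence reveals causal order appears in \citet{mesters}, for mean independence in linear models. Labelled DAGs are also used for context-specific independence \citep{boutilier,pensar}. Like the separation criterion used there, ours checks d-separation in a family of subgraphs. Those labels, however, refer to values of the other parents, whereas ours refer to an unobserved quantile level.

Section~\ref{s:methods} defines the model and states the first two theorems. Section~\ref{s:ex} works through examples, and Section~\ref{s:app} applies the theory to structure learning. Appendix A treats computational complexity, and Appendix B contains the proofs of the theorems.

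\section{Methods}\label{s:methods}

\subsection{Quantile-labelled graphs}

Let $G$ be a DAG on a finite set $V$. Write $\pa(v)$ for the parents of $v$ and $\nd(v)$ for its non-descendants, excluding $v$. A \emph{quantile-labelled DAG} $\G$ assigns to each edge $k\to v$ a \emph{label} $A_{kv}\subseteq(0,1)$, which is a nonempty finite union of open intervals. The label is \emph{full} if it equals $(0,1)$ and \emph{proper} otherwise. Let $G_\tau$ be the subgraph of edges whose labels contain $\tau$, and let $\pa_\tau(v)$ be the parents of $v$ in $G_\tau$.

Concordance is invariant under increasing transformations of each variable, so we let all variables take values in $(0,1)$. The model $\M(\G)$ consists of the laws of
\[
X_v=Q_v(U_v\mid X_{\pa(v)}),\qquad v\in V,
\]
where the $U_v$ are independent uniform variables and the following conditions hold.
\begin{enumerate}
\item[C1] For every $x\in(0,1)^{\pa(v)}$, $Q_v(\cdot\mid x)$ is the inverse of a distribution function $F_v(\cdot\mid x)$ with a strictly positive density $f_v(\cdot\mid x)$, and $f_v$ is jointly Borel.
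\item[C2] If $u\notin A_{kv}$, then $Q_v(u\mid x)$ does not depend on $x_k$.
\end{enumerate}
With full labels, this is every Bayesian network on $G$ with a positive density. A parent that affects only the upper tail might have label $(0.8,1)$. A parent that only rescales a noise term with median zero has label $(0,1)\setminus\{1/2\}$.

A \emph{query} $(i,\tau;j,\sigma\mid S)$ consists of distinct vertices $i,j$, levels $\tau_i=\tau$ and $\tau_j=\sigma$ in $(0,1)$, and a set $S\subseteq V\setminus\{i,j\}$. For $v\in\{i,j\}$, let $q_v(X_S)$ be the conditional $\tau_v$-quantile of $X_v$ given $X_S$, and let $B_v=I\{X_v\le q_v(X_S)\}$. Define
\[
\Delta_{\tau,\sigma}(i,j\mid S)=P(B_i=B_j=1)-\tau\sigma=E\,\mathrm{cov}(B_i,B_j\mid X_S).
\]
Then $\Delta_{\tau,\tau}=\rho_\tau-\min(\tau,1-\tau)^2$, so the QuACC null hypothesis is $\Delta_{\tau,\tau}=0$. We write $\Delta$ when the query is clear.

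Every law in $\M(\G)$ has the following local Markov property:
\begin{equation}\label{e:lm}
\pa_\sigma(j)\subseteq S\ \text{ and }\ S\cup\{i\}\subseteq\nd(j)
\quad\Longrightarrow\quad \Delta_{\tau,\sigma}(i,j\mid S)=0\ \text{ for all }\tau .
\end{equation}
Indeed, $Q_j(\sigma\mid X_{\pa(j)})$ is then a function of $X_S$. The event that $X_j$ lies below it is $\{U_j\le\sigma\}$, which is independent of $(X_i,X_S)$.

\subsection{Band separation}

Fix a query. A \emph{band} of a vertex $v$ is a connected component of a single label $A_{kv}$ with $k\notin S$. We call $k$ a \emph{carrier} of the band. An edge into an endpoint $v\in\{i,j\}$ is \emph{visible} if its label meets some band of $v$ that contains $\tau_v$. Bands and visibility always refer to the original graph $\G$.

\begin{definition}
A \emph{pruning} of $\G$ is formed in two steps. Only edges with tail outside $S$ are deleted.
\begin{enumerate}
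\item For each $s\in S$ that has a band, choose one band $I_s$, and delete the edges into $s$ whose labels miss $I_s$. Call the result $G'$.
\item For each $v\in\{i,j\}$ with no descendant in $S$ in $G'$, delete the edges into $v$ that are not visible. Call the result $G''$.
\end{enumerate}
The query is \emph{band-separated} if $S$ d-separates $i$ and $j$ in $G''$ for every pruning.
\end{definition}

\begin{theorem}[Soundness and completeness]\label{t:sep}
For every quantile-labelled DAG and every query, the following are equivalent.
\begin{enumerate}
\item[(a)] The query is band-separated.
\item[(b)] Under every law in $\M(\G)$, $B_i$ and $B_j$ are conditionally independent given $X_S$.
\item[(c)] Under every law in $\M(\G)$, $\Delta_{\tau,\sigma}(i,j\mid S)=0$.
\end{enumerate}
\end{theorem}

Bands arise for the following reason. When some parents of $v$ are not conditioned on, a given value of $X_v$ is compatible with a range of levels $U_v$. Lemma~\ref{l:band} shows that one parent must act throughout the interior of this range. Thus an effect can pass between levels within a band, but it cannot pass along a chain of overlapping bands.

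With full labels, band separation is d-separation. Vertices outside the query need not be observed, so the theorem also covers latent variables. The equivalence of (b) and (c) shows that averaging over $X_S$, as QuACC does, forces no additional nulls.

\subsection{Generic faithfulness}

Structure learning also requires some concordances to be non-null. We cannot require this of every query that is not separated, because Example 3 below shows that no law need have that property. In the spirit of the restricted faithfulness conditions of \citet{rsz}, we require it of a smaller family.

Call a query \emph{local} if one of the following holds, possibly after exchanging $(i,\tau)$ with $(j,\sigma)$.
\begin{enumerate}
\item[L1] $i\to j$ is an edge and $\sigma\in A_{ij}$.
\item[L2] $i\to j$ is an edge and $j$ has a descendant in $S$ in $G$.
\item[L3] There are edges $i\to k\leftarrow j$ with $k\in S$ and $A_{ik}\cap A_{jk}\ne\emptyset$.
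\end{enumerate}
For $\Lambda\subset(0,1)$, a law is \emph{$\Lambda$-faithful} if $\Delta\neq0$ for every local query with both levels in $\Lambda$.

\begin{theorem}[Generic faithfulness]\label{t:gen}
For every quantile-labelled DAG and every finite $\Lambda$, the $\Lambda$-faithful laws are open and dense in $\M(\G)$ in total variation.
\end{theorem}

This is the notion of typicality used by \citet{bfm} for conditional independence. Their proof mixes Markov kernels and uses a polynomial identity. Here mixing kernels can violate C2, and $\Delta$ is not polynomial in the kernels, so a different argument is needed.

\section{Examples}\label{s:ex}

Each graph in this section has only the edges listed.

\paragraph{Example 1: a conditioned collider can stay closed.}
Let $i\to k\leftarrow j$, with $A_{ik}=(0,0.2)$ and $A_{jk}=(0.8,1)$. Given $S=\{k\}$, each pruning deletes one of the two edges, whatever the levels. Hence $X_i$ and $X_j$ are conditionally independent given $X_k$ under every law in the model. The separation fails if $k$ has a third, unconditioned parent with a full label. It also fails if we condition on a child of $k$ in place of $k$.

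\paragraph{Example 2: an edge can be seen at a level where it does not act.}
Let $i\to j\leftarrow k$, with $A_{ij}=(0.8,1)$ and $A_{kj}=(0,1)$, and take $\tau=\sigma=1/2$. The vertex $i$ is isolated in $G_{1/2}$. Nevertheless, $i$ and $j$ are not separated by $\emptyset$, because $k$ carries the upper-tail effect to the median. They are separated by $\{k\}$. Thus d-separation in $G_\tau$ is not a sound rule for QuACC.

Now change $A_{kj}$ to $(0,0.6)$. The graph $G_{1/2}$ is unchanged, but $\emptyset$ separates $i$ and $j$. This remains true if $j$ gets another parent with label $(0.55,0.9)$, although the three labels then overlap in a chain.

\paragraph{Example 3: no law need have exactly the forced nulls.}
Let $j$ have parents $a,k,k',b$, with respective labels $(0.1,0.2)$, $(0.1,0.6)$, $(0.4,0.9)$ and $(0.8,0.9)$. At the median, neither $a$ nor $b$ is separated from $j$ by $\emptyset$. But no band meets both $A_{aj}$ and $A_{bj}$. By Lemma~\ref{l:band}, $B_j$ is independent of $X_a$ or of $X_b$. Every law in the model therefore satisfies
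\[
\Delta_{1/2,1/2}(a,j\mid\emptyset)\;\Delta_{1/2,1/2}(b,j\mid\emptyset)=0,
\]
although each factor is nonzero for some law. Ordinary DAGs, in contrast, always have faithful distributions \citep{meek}.

\section{Application to Structure Learning}\label{s:app}

The statements below concern population values. They involve finitely many queries, so they give consistent procedures with any tests whose two error probabilities tend to zero.

\subsection{One quantile level}

\begin{corollary}\label{c:qgm}
Let $P\in\M(\G)$ be $\{\tau\}$-faithful. The adjacency phase of PC, using the null $\Delta_{\tau,\tau}=0$, returns the skeleton of $G_\tau$. An unshielded triple $i-k-j$ of $G_\tau$ is a collider if and only if no set $S\ni k$ gives $\Delta_{\tau,\tau}(i,j\mid S)=0$.
\end{corollary}

\noindent\textbf{Proof:} By L1, no edge of $G_\tau$ is removed. Suppose $i$ and $j$ are nonadjacent in $G_\tau$, with $j$ later in a topological order of $G$. By \eqref{e:lm}, $S=\pa_\tau(j)$ gives a null. This set stays among the neighbours of $j$, so PC removes the edge. If $i-k-j$ is a non-collider, this set contains $k$. If it is a collider, L3 applies to every $S\ni k$. \qed

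\medskip
Thus, generically, a difference between population QGMs at two levels means that some edge has a proper label. The label describes the level of the \emph{child}. In an additive noise model, an edge triggered only by extreme values of the \emph{parent} still has a full label.

Although $\rho_\tau$ is symmetric in its two variables, it also carries directional information that PC does not use.

\begin{corollary}\label{c:order}
Let $P\in\M(\G)$ be $\{\tau\}$-faithful.
\begin{enumerate}
\item[(a)] If $i\to j$ and $\tau\notin A_{ij}$, then $\nd(j)\setminus\{i\}$ is the unique maximal set $S$ with $\Delta_{\tau,\tau}(i,j\mid S)=0$.
\item[(b)] Suppose $G$ is complete and $G_\tau$ has in-degree at most $d$. Then the QuACC nulls at level $\tau$ determine the position in the causal order of every vertex except possibly the first $d+2$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Proof:} Part (a) follows from \eqref{e:lm} and L2. For (b), consider a pair that is nonadjacent in $G_\tau$ and whose later member has position $m$. By (a), its maximal null set has size $m-2$. If $m\ge d+3$, there are at least two such pairs. The vertex in position $m$ is their only common member. \qed

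\medskip
A complete $G$ imposes no d-separations. In (b), every variable may affect the spread and shape of all later variables. Only the $\tau$th conditional quantiles need be sparse.

\subsection{Markov equivalence}

Call a vertex \emph{marked} if some edge into it has a proper label.

\begin{theorem}[Markov equivalence]\label{t:eq}
For two quantile-labelled DAGs $\G$ and $\widetilde\G$ on $V$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\M(\G)=\M(\widetilde\G)$.
\item[(b)] They have the same band-separated queries.
\item[(c)] They have the same skeleton, the same v-structures, the same marked vertices, and the same labelled edges into each marked vertex.
\end{enumerate}
Moreover, let $\Lambda$ be a finite set of levels that meets every label of $\G$ and the complement of every proper label. For any $\Lambda$-faithful law, the nulls at levels in $\Lambda\times\Lambda$ determine the skeleton, the v-structures, the marked vertices, their parents, and every set $A_{kv}\cap\Lambda$.
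\end{theorem}

A single quantile-specific edge into $v$ therefore orients every edge at $v$, including those with full labels. An intervention on $v$ has the same effect on the equivalence class \citep{hb}. In particular, if every edge has a marked endpoint, the whole DAG is identified. Conversely, by (a), no method can distinguish graphs satisfying (c) from the observational law alone.

\section{Conclusion}

We have given a complete separation criterion, a generic faithfulness theorem and a description of Markov equivalence for DAGs with quantile-specific edges. The results show that a QGM estimates the skeleton of the edges acting at the chosen level. They also show that reading further nulls from $G_\tau$ by d-separation is unsound, and that quantile concordance identifies directions that conditional independence does not.

There are three limitations. The additional orientations require some edge to have exactly no effect at some level. Genericity gives no lower bound on signal strength, and we claim no finite-sample rates. Finally, we have not determined which non-local queries are generically non-null. Example 3 shows that the answer is not simply all unseparated ones.

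\begin{thebibliography}{99}\small
\bibitem[Ali et al.(2016)]{akt} A. Ali, J. Z. Kolter and R. J. Tibshirani. The multiple quantile graphical model. \emph{NeurIPS}, 2016.
\bibitem[Averin et al.(2026)]{amk} P. Averin, T. Moysiadis and I. Katakis. GFCM: A tail-sensitive mixed-type conditional independence test for causal discovery. arXiv:2608.15332, 2026.
\bibitem[Belloni et al.(2016)]{bcc} A. Belloni, M. Chen and V. Chernozhukov. Quantile graphical models: prediction and conditional independence with applications to systemic risk. arXiv preprint, 2016.
\bibitem[Bergsma(2011)]{bergsma} W. Bergsma. Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607, 2011.
\bibitem[Boeken et al.(2024)]{bfm} P. Boeken, P. Forr\'e and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.
\bibitem[Boutilier et al.(1996)]{boutilier} C. Boutilier, N. Friedman, M. Goldszmidt and D. Koller. Context-specific independence in Bayesian networks. \emph{UAI}, 1996.
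\bibitem[Chickering(1995)]{chick} D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. \emph{UAI}, 1995.
\bibitem[Chikahara(2026)]{chikahara} Y. Chikahara. Moment matters: mean and variance causal graph discovery from heteroscedastic observational data. arXiv:2602.23602, 2026.
\bibitem[Gabow et al.(1976)]{gabow} H. N. Gabow, S. N. Maheshwari and L. J. Osterweil. On two problems in the generation of program test paths. \emph{IEEE Trans. Software Eng.}, 1976.
\bibitem[Geiger and Pearl(1990)]{gp} D. Geiger and J. Pearl. On the logic of causal models. \emph{Uncertainty in Artificial Intelligence 4}, 1990.
\bibitem[Hauser and B\"uhlmann(2012)]{hb} A. Hauser and P. B\"uhlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. \emph{JMLR}, 13, 2012.
\bibitem[Khan et al.(2024)]{khan} Z. Khan, D. Malinsky, M. Picard, A. A. Cohen, Columbia SOH Group and Y. Wei. Quantile graph discovery through QuACC: quantile association via conditional concordance. arXiv:2411.17033, 2024.
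\bibitem[Lauritzen et al.(1990)]{ldll} S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks}, 20, 1990.
\bibitem[Li et al.(2014)]{lcf} R. Li, Y. Cheng and J. P. Fine. Quantile association regression models. \emph{JASA}, 109, 2014.
\bibitem[Meek(1995)]{meek} C. Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.
\bibitem[Mesters et al.(2026)]{mesters} G. Mesters, A. Ribot, A. Seigal and P. Zwiernik. Causal discovery under mean independence and linearity. arXiv:2605.04381, 2026.
\bibitem[Pensar et al.(2015)]{pensar} J. Pensar, H. Nyman, T. Koski and J. Corander. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. \emph{Data Min. Knowl. Discov.}, 29, 2015.
\bibitem[Petersen and Hansen(2021)]{ph} L. Petersen and N. R. Hansen. Testing conditional independence via quantile regression based partial copulas. \emph{JMLR}, 22, 2021.
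\bibitem[Ramsey et al.(2006)]{rsz} J. Ramsey, P. Spirtes and J. Zhang. Adjacency-faithfulness and conservative causal inference. \emph{UAI}, 2006.
\bibitem[Sagar et al.(2022)]{sagar} K. Sagar, Y. Ni, V. Baladandayuthapani and A. Bhadra. Bayesian covariate-dependent quantile directed acyclic graphical models for individualized inference. arXiv:2210.08096, 2022.
\bibitem[Shah and Peters(2020)]{sp} R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Spirtes et al.(2000)]{sgs} P. Spirtes, C. Glymour and R. Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.
\bibitem[Verma and Pearl(1990)]{vp} T. Verma and J. Pearl. Equivalence and synthesis of causal models. \emph{UAI}, 1990.
\end{thebibliography}

\appendix
\section*{Appendix A: Complexity of Band Separation}

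The quantifier over prunings cannot be avoided in general, unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}
Deciding band separation for labels with rational endpoints is coNP-complete, even if every label is $(0,1/3)$ or $(2/3,1)$. If every label has the form $(a,1)$, one d-separation check suffices.
\end{proposition}

\noindent\textbf{Proof:} Keeping more edges in $G'$ keeps more edges in $G''$ and preserves d-connection. When the bands of each vertex are nested, it therefore suffices to choose the largest. This proves the second claim. In general, a d-connected pruning certifies non-separation, so the problem is in coNP.

For hardness we adapt the forbidden-pairs reduction of \citet{gabow}. Call the two labels low and high. Take a CNF formula with $n$ variables and $m$ clauses. By adding tautologies, assume that every literal occurs. Let $S$ consist of one vertex $s_o$ for each occurrence $o$ of a literal, and one more vertex $s_*$. All other vertices have no parents. To \emph{join $a$ to $b$ through $s$} means to add $a\to s\leftarrow b$ with equal labels.

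Take distinct vertices $a_0,\dots,a_n,b_0,\dots,b_m$. For variable $r$ and each of its truth values, build a route from $a_{r-1}$ to $a_r$. The route consists of successive low joins, with fresh intermediate vertices, through all $s_o$ that this value makes false. Join $a_n$ to $b_0$ through $s_*$. For each occurrence $o$ in clause $c$, join $b_{c-1}$ to $b_c$ through $s_o$ with high labels.

A pruning declares each $s_o$ low or high. It d-connects $a_0$ and $b_m$ exactly when each variable has an entirely low route and each clause has a high occurrence. Such a pruning exists if and only if the formula is satisfiable. \qed

\section*{Appendix B: Technical Proofs}

Throughout this appendix $|J|$ is the length of an interval $J$. The query is fixed in the three lemmas and in the proof of Theorem~\ref{t:sep}.

\begin{lemma}\label{l:band}
Fix $v$, a value $y\in(0,1)$ and values $z$ of $X_S$. For $x\in(0,1)^{\pa(v)\setminus S}$ put $\Phi(x)=F_v(y\mid x,z)$. Let $a=\inf\Phi$ and $b=\sup\Phi$. If $a<b$, then $(a,b)$ lies in a single band $I$ of $v$, and $\Phi$ does not depend on any $x_l$ with $A_{lv}\cap I=\emptyset$.
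\end{lemma}

\paragraph{Proof of Lemma~\ref{l:band}}
The sets $E_u=\{x:\Phi(x)\le u\}=\{x:Q_v(u\mid x,z)\ge y\}$ increase with $u$. By C2, $E_u$ is invariant under changes of $x_k$ when $u\notin A_{kv}$.

Suppose that every $k\in\pa(v)\setminus S$ has a level $u_k\in(a,b)\setminus A_{kv}$. Number these parents so that $u_1\le\dots\le u_m$. Choose $x\in E_{u_1}$ and $x'\notin E_{u_m}$. Change $x$ into $x'$ one coordinate at a time, in the order $1,\dots,m$. By induction, the point lies in $E_{u_r}$ after the $r$th change. This gives $x'\in E_{u_m}$, a contradiction.

So $(a,b)$ lies in one label, and hence in one band. The last claim follows from $\Phi(x)=a+\int_a^b I\{x\notin E_u\}\,du$. \qed

\medskip
The definition of $\Delta$ makes sense for any triple $(X_i,X_j,Z)$ in which $X_i$ and $X_j$ have atomless conditional laws given $Z$.

\begin{lemma}\label{l:tv}
For two such laws, $|\Delta(P)-\Delta(P')|\le5\,\tv(P,P')$.
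\end{lemma}

\paragraph{Proof of Lemma~\ref{l:tv}}
Let $t=\tv(P,P')$, and let $q_v'$ and $B_v'$ be defined from $P'$. Put $D=\{q_v(Z)>q_v'(Z)\}$. Then
\[
P(B_v=1,B_v'=0)=\tau_vP(D)-P(B_v'=1,D)\le\tau_vP(D)-\tau_vP'(D)+t\le2t .
\]
Thus $P(B_i=B_j=1)\le P(B_i'=B_j'=1)+4t\le P'(B_i'=B_j'=1)+5t$. Now exchange $P$ and $P'$. \qed

\subsection*{Tags and grids}

Our constructions let each variable carry a discrete message in its fine digits. \citet{sp} use a related device. Here it must be made compatible with C2.

In a \emph{tagged law}, vertex $v$ has state $(X_v,\xi_v)$, where the tag $\xi_v$ lies in a finite set containing $0$. We set $X_v=Q_v(U_v\mid X_{\pa(v)},\xi_{\pa(v)})$, with $Q_v$ as in C1. The tag is then drawn, using fresh randomness, with Borel probabilities $p_v(\cdot\mid U_v,X_{\pa(v)},\xi_{\pa(v)})$. The \emph{label condition} is that neither $Q_v$ nor $p_v$ depends on $(x_k,\xi_k)$ at levels $u\notin A_{kv}$. Let $\Delta^*$ denote $\Delta$ computed with $Z=(X_S,\xi_S)$. Laws in $\M(\G)$ are tagged laws with tag sets $\{0\}$.

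A tagged law is a \emph{grid law} if the value axis is cut into finitely many intervals, called \emph{cells}, and the level axis into finitely many open intervals, called \emph{steps}, so that:
\begin{itemize}
\item all boundary points of labels are step endpoints;
\item $Q_v$ and $p_v$ depend on the parents only through their cells and tags;
\item on each step, $Q_v$ is affine in $u$ and $p_v$ is constant in $u$;
\item $Q_v$ maps step endpoints to cell endpoints.
\end{itemize}
In a grid law, given all cells and tags, the $X_v$ are independent and uniform in their cells. The cells and tags also determine the step containing each $U_v$. Cells may be subdivided freely. Steps may be subdivided too, provided the images of the new endpoints are made cell endpoints.

\begin{lemma}\label{l:tag}
(a) Every tagged law is a total variation limit of grid laws with the same tag sets.

(b) For every tagged law and $\eta>0$, there is $P'\in\M(\G)$ with
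\[
|\Delta(P')-\Delta^*|<\eta,\qquad \tv\big(P',\mathrm{Law}(X)\big)<\Pr(\xi_v\ne0\text{ for some }v)+\eta .
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{l:tag}}
(a) Let $h_v(\cdot\mid x,\xi)$ be the conditional density of $(X_v,\xi_v)$ given the parents' states. By coupling in a topological order, the distance between two joint laws is at most the sum of the expected distances between their kernels. Since $X$ has a density, it suffices to approximate each $h_v(\cdot\mid x,\xi)$ in $L^1$, on Lebesgue average over $x$.

Cut $(0,1)$ into $N$ equal cells. For each parent and each cell, draw an independent uniform representative from that cell. In $Q_v$ and $p_v$, replace each $x_k$ by its representative. The substitution acts coordinatewise, so it preserves the label condition. The expected error is $E\|h_v(\cdot\mid Y,\xi)-h_v(\cdot\mid Y',\xi)\|_1$, where $Y$ is uniform and $Y'$ is uniform in the box of $Y$. This tends to zero for uniformly continuous $L^1$-valued functions, and hence for $h_v$ by density. Fix $N$ and representatives that give a small error.

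Only finitely many quantile functions remain. Choose short steps whose endpoints include the boundary points of the labels. Interpolate each $Q_v$ linearly between step endpoints, and average $p_v$ over each step. If $u\notin A_{kv}$, then either $u$ is a step endpoint or the closure of its step misses $A_{kv}$. So the label condition is preserved. The new $h_v$ is the average of the old one over the image under $Q_v$ of each step. These images shrink uniformly as the steps shrink, so the averages converge in $L^1$. Finally, add the images of the step endpoints to the cell endpoints.

(b) By (a) and Lemma~\ref{l:tv}, we may assume a grid law. Mixing $p_v$ with a small multiple of the uniform distribution, we may also assume $p_v>0$. The conditional densities of $X_i$ and $X_j$ given $(X_S,\xi_S)$ are then bounded by some $K$. Subdivide the cells to have length at most $\epsilon$.

For each $v$, split every cell into subintervals indexed by the tags of $v$, giving tag $0$ a fraction at least $1-\epsilon$. Given all cells and tags, draw the $X_v'$ independently, with $X_v'$ uniform in subinterval $\xi_v$ of the cell of $X_v$. Since $X_v'$ determines that cell and tag, $X'$ is a Bayesian network on $G$ with positive densities. Each cell has the same conditional mass as before. Hence the new quantile function agrees with $Q_v$ at step endpoints, and on each step it is determined by the restrictions of $Q_v$ and $p_v$ to that step. So C2 holds, and $P'=\mathrm{Law}(X')\in\M(\G)$.

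Both $\Delta(P')$ and $\Delta^*$ can be computed by conditioning on the cells and tags of $S$ alone. For $v\in\{i,j\}$, the conditional distribution functions of $X_v$ and $X_v'$ agree at cell endpoints. Their $\tau_v$-quantiles therefore lie in a common closed cell, and the two versions of $B_v$ agree outside it. Thus $|\Delta(P')-\Delta^*|\le2K\epsilon$.

Finally, we can couple so that $X_v'=X_v$ whenever $\xi_v=0$ and $X_v$ lies in subinterval $0$. Then $\Pr(X'\ne X)\le\Pr(\xi_v\ne0\text{ for some }v)+|V|\epsilon$. \qed

\subsection*{Proof of Theorem~\ref{t:sep}}

Clearly (b) implies (c).

\paragraph{Soundness: (a) implies (b).}
\emph{Step 1: the conditioned value selects a pruning.} Let $s\in S$, and suppose $N=\pa(s)\setminus S$ is nonempty. Write $w$ for the values of the other parents. For a band $I$ of $s$, let $g_I$ be the Lebesgue integral of $f_s$ over the coordinates $l\in N$ with $A_{ls}\cap I=\emptyset$. Define the Borel set
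\[
Y_I=\Big\{(y,w):F_s(y\mid x_N,w)=\int_0^yg_I(t\mid x_N,w)\,dt\ \text{ for almost every }x_N\Big\}.
\]
By Lemma~\ref{l:band}, the finitely many $Y_I$ cover all pairs $(y,w)$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. By Fubini's theorem, for almost every $(y,w)\in Y_I$ we therefore have $f_s(y\mid\cdot,w)=g_I(y\mid\cdot,w)$ almost everywhere.

Consequently, for almost every $z$ there are bands $I_s$, and a corresponding graph $G'$, with the following property. The conditional law given $X_S=z$ is obtained by generating the other variables from their structural equations with $X_S$ held at $z$, and then reweighting by $W\propto\prod_{s\in S}f_s(z_s\mid X_{\pa(s)})$. This weight is almost surely a function of the variables that have an edge into $S$ in $G'$. Fix such a $z$, and treat it as a constant.

\emph{Step 2: the endpoints.} Suppose $v\in\{i,j\}$ has no descendant in $S$ in $G'$. Neither $W$ nor the parents of $v$ involve $U_v$. Under the weighted law, $U_v$ is thus uniform and independent of those parents. Put $\Phi=F_v(q_v(z)\mid\cdot,z)$. Then $B_v=I\{U_v\le\Phi\}$, and $\Phi$ has weighted mean $\tau_v$.

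If $\Phi$ is almost surely constant, freeze all parent arguments of $Q_v$ at a point where $\Phi=\tau_v$. Otherwise $\inf\Phi<\tau_v<\sup\Phi$, and Lemma~\ref{l:band} shows that $\Phi$ depends only on parents with visible edges. In that case freeze the other unconditioned parents at $1/2$. Either way, we obtain a replacement for $Q_v$ that uses only parents in $G''$ and almost surely gives the same $B_v$.

\emph{Step 3: factorization.} We may assume that $j$ is not an ancestor of $i$ in $G$. If Step 2 applies to $j$, make that replacement first. It changes none of $W$, $B_i$ and $B_j$. Next make the replacement at $i$, if Step 2 applies there. It does not change $W$ or $B_i$. It does not change $X_j$ either, since otherwise $G''$ would contain a directed path from $i$ to $j$ avoiding $S$, contrary to (a).

The weighted density is now a product with one factor for each vertex. Each factor involves only that vertex and its parents in $G''$, and the factors of vertices outside $S$ are probability kernels. Integrate out all vertices outside the ancestral set of $\{i,j\}\cup S$ in $G''$. By \citet{ldll}, d-separation is equivalent to separation in the moral graph of this ancestral set. So the remaining density splits into two factors in disjoint sets of variables, one containing $x_i$ and the other $x_j$. Hence $B_i$ and $B_j$ are independent given $X_S=z$.

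\paragraph{Completeness: (c) implies (a).}
Suppose some pruning d-connects $i$ and $j$. By Lemma~\ref{l:tag}(b), it suffices to construct a tagged law with $\Delta^*\ne0$. To prevent cancellation in the average, we make all conditional covariances have the same weak sign.

\emph{Step 1: reduction to a tree.} This step adapts the classical argument of \citet{gp}. For a path between $i$ and $j$ in $G'$, define its \emph{sinks} to be its colliders, together with each endpoint whose path edge points into it and is not visible. Call the path \emph{open} if no non-collider lies in $S$ and every sink has a directed path to $S$ in $G'$, possibly of length zero. A d-connecting path in $G''$ is open.

Let $\delta(v)$ be the length of a shortest directed path from $v$ to $S$ in $G'$. When $0<\delta(v)<\infty$, fix a child of $v$ at which $\delta$ is smaller by one. Following these children from a sink to $S$ defines its \emph{line}. Choose an open path $\pi$ that minimizes the sum of $\delta$ over its sinks.

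No line meets $\pi$ except at its start. Otherwise, let $w$ be the first further vertex of $\pi$ on the line of a sink $c$. Replace the part of $\pi$ between $c$ and $w$ by that segment of the line. Now $c\notin S$, and $c$ is no longer a sink. The only possible new sink is $w$, and $\delta(w)<\delta(c)$. If $w\in S$, it was a collider and remains one. So the new path is open and has a smaller sum, a contradiction.

The lines are also disjoint. Otherwise, let the lines of $c$ and $c'$ first meet at $w$, which is not on $\pi$. Replace the part between $c$ and $c'$ by $c\to\dots\to w\leftarrow\dots\leftarrow c'$. This again gives an open path with a smaller sum.

Thus $\pi$ and its lines form a tree $H$. The vertices of $H$ in $S$ are exactly the ends of the lines.

\emph{Step 2: the tagged law.} Fix a small $\epsilon\in(0,1)$. A \emph{twist} in a band $I$ of $v$ is a random map $\Psi$ of $[0,1]$, defined as follows. Add to the tag of a carrier of $I$ a fresh Bernoulli$(\epsilon)$ bit that is used for nothing else. If the bit is $0$, $\Psi$ is the identity. If it is $1$, $\Psi$ is a fixed increasing piecewise linear homeomorphism $\psi$ that equals the identity outside $I$. We can choose $\psi$ to map any given nondegenerate compact subinterval of $I$ onto any other. Carriers lie outside $S$, so these bits are never conditioned on.

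Each tag also contains a main bit $\beta_v$. For every edge $l\to v$ of $H$, choose a nondegenerate compact interval $J_{lv}\subset A_{lv}$, subject to the requirements below. Set $X_v=U_v$ and $\beta_v=0$, except as follows.
\begin{enumerate}
\item[(i)] If $v\in H$ has no parent in $H$, set $\beta_v=I\{U_v>1/2\}$.
\item[(ii)] If $v\notin\{i,j\}$ has parents in $H$, set $\beta_v=\sum_l\beta_l\,I\{U_v\in J_{lv}\}$, summing over those parents. At a collider, take the two intervals disjoint.
\item[(iii)] If $v\in S$ is a collider with parents $l,l'$ in $H$, take both intervals inside $I_v$. This is possible because $l,l'\notin S$ and both edges are in $G'$. In addition to (ii), set $X_v=\Psi(U_v)$ for a twist in $I_v$ with $\psi(J_{lv})=J_{l'v}$.
\item[(iv)] If the path edge at an endpoint $v$ is a visible edge $l\to v$, take $J_{lv}$ inside a band $I\ni\tau_v$. Set
\[
X_v=\Psi\big(U_v+\epsilon\beta_l\,\mathrm{dist}(U_v,J_{lv}^{\,c})\big)
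\]
for a twist in $I$ such that $\tau_v$ is interior to $\psi(J_{lv})$.
\item[(v)] If an endpoint $v$ is a sink with path edge $l\to v$, take $\mathrm{dist}(\tau_v,J_{lv})>|J_{lv}|$. Let $J^0$ and $J^1$ be the lower and upper halves of $J_{lv}$, and set $\beta_v=I\{U_v\in J^{\beta_l}\}$.
\end{enumerate}
Each vertex uses a parent's tag only at levels in the corresponding label, so this is a tagged law.

\emph{Step 3: a product of determinants.} Fix a value $o$ of $(X_S,\xi_S)$, and with it the numbers $q_i$ and $q_j$. Put $R_v=1-B_v$. List $R_i$, then the main bits along $\pi$, then $R_j$. Omit from the list the main bits of colliders and of endpoints of types (iv) and (v).

Because $H$ is a tree, the joint density of this list and $o$ is a positive constant times a product of factors, each linking two consecutive entries. The $2\times2$ table of the joint density of $(R_i,R_j,o)$ is therefore a positive constant times a product of $2\times2$ matrices. The conditional covariance has the sign of its determinant. We examine each kind of factor.

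\begin{itemize}
\item \emph{An edge $l\to v$ of $\pi$ into an interior non-collider.} The factor is the transition matrix from $\beta_l$ to $\beta_v$. Its determinant is $|J_{lv}|>0$.

\item \emph{An endpoint of type (i).} The factor is the joint law of $I\{U_v>q_v\}$ and $I\{U_v>1/2\}$. Its determinant is $\min(q_v,1/2)-q_v/2>0$.

\item \emph{An endpoint of type (iv).} Let $F^b$ be the distribution function of $X_v$ given $\beta_l=b$. The determinant is $F^0(q_v)-F^1(q_v)$. The law of $X_v$ given $o$ is a mixture of $F^0$ and $F^1$, each within $2\epsilon$ of the identity. For small $\epsilon$, uniformly in $o$, $q_v$ is therefore interior to $\psi(J_{lv})$. There $F^0>F^1$, so the determinant is positive.
\end{itemize}

For the remaining factors, consider a sink $c\notin S$ whose line ends at $s$. Given $\beta_c=b$, the observation $(x_s,\beta_s)$ has density $\lambda b$ if $\beta_s=1$, and $1-\lambda b$ if $\beta_s=0$. Here $\lambda=\lambda(x_s)\in[0,1]$ is positive exactly when $x_s$ lies in the interval chosen for the last edge of the line.

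\begin{itemize}
\item \emph{A collider $l\to c\leftarrow l'$.} Let its line end at $s$, where possibly $s=c$. The factor is $\alpha\beta_l+\alpha'\beta_{l'}$ if $\beta_s=1$, and $\gamma-\alpha\beta_l-\alpha'\beta_{l'}$ if $\beta_s=0$, with nonnegative coefficients depending on $x_s$. In both cases the determinant is $-\alpha\alpha'\le0$. If $c\notin S$, then $\alpha=\lambda|J_{lc}|$ and $\alpha'=\lambda|J_{l'c}|$. If $c\in S$, then $\alpha$ and $\alpha'$ are the sub-densities of $X_c$ on the events $\{U_c\in J_{lc}\}$ and $\{U_c\in J_{l'c}\}$. Because of the twist, both are positive for $x_c$ inside $J_{l'c}$.

\item \emph{An endpoint of type (v).} If $\beta_s=1$, the conditional law of $X_v$ is supported on $J_{lv}$, so $q_v$ is interior to $J_{lv}$. The determinant is a positive multiple of the difference at $q_v$ between the uniform distribution functions on $J^0$ and on $J^1$. This difference is positive. If $\beta_s=0$, the conditional law of $X_v$ is a mixture of the two densities proportional to $1-\lambda I\{u\in J^b\}$. Each is within $|J_{lv}|/2$ of uniform in total variation, so $q_v\notin J_{lv}$. The factor then does not depend on $b$, and its determinant is zero.
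\end{itemize}

Let $\pi$ have $m$ colliders. We have shown that $(-1)^m\mathrm{cov}(B_i,B_j\mid o)\ge0$ for almost every $o$. All the determinants are nonzero when every line ends with $\beta_s=1$ and with $x_s$ inside the interval indicated above. These values of $o$ have positive measure, and their density is positive because the table is nonzero. Hence $(-1)^m\Delta^*>0$. \qed

\subsection*{Proof of Theorem~\ref{t:gen}}

There are finitely many local queries with levels in $\Lambda$. For each, the set $\{\Delta\ne0\}$ is open by Lemma~\ref{l:tv}. It remains to prove that it is dense. By Lemma~\ref{l:tag}(a), it suffices to approximate a grid law $P\in\M(\G)$.

\paragraph{Cases L2 and L3.}
Fix $\eta>0$. In case L2, take a directed path $j=v_0\to\dots\to v_m$ whose only vertex in $S$ is $v_m$, and a step $J_0\subseteq A_{ij}$. In case L3, put $m=0$ and $v_0=k$, and take a step $J_0\subseteq A_{ik}\cap A_{jk}$. After subdividing, assume $|J_0|<\eta$. For $r\ge1$, choose a step $J_r\subseteq A_{v_{r-1}v_r}$. The event $E=\{U_{v_r}\in J_r\text{ for all }r\}$ has positive probability and is determined by the cells.

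Let $C_v$ be the cell of $X_v$, and let $b_v$ indicate that $X_v$ lies in the upper half of $C_v$. We add tags without changing $X$. Set $\xi_{v_0}=(C_i,C_j,M)$ if $U_{v_0}\in J_0$. For $r\ge1$, set $\xi_{v_r}=\xi_{v_{r-1}}$ if $U_{v_r}\in J_r$. In all other cases the tags are $0$. We compare two versions, one with $M$ constant and one with $M=b_i+b_j$. Both satisfy the label condition. In case L2 this uses the fact that parents other than $i$ enter $\xi_j$ only through $X_j$.

The observed tag $\xi_{v_m}$ is nonzero exactly on $E$. Off $E$, the two versions condition on the same information and contribute equally to $\Delta^*$. On $E$, the first version makes $X_i$ and $X_j$ conditionally independent and uniform in their cells, so it contributes zero.

In the second version, $X_i$ and $X_j$ are still conditionally independent when $M\in\{0,2\}$. When $M=1$, their law is an equal mixture of two product laws, with $(b_i,b_j)=(0,1)$ and $(1,0)$. The conditional covariance of $B_i$ and $B_j$ is then $-\min(\tau,1-\tau)\min(\sigma,1-\sigma)<0$.

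So the two values of $\Delta^*$ differ, and one of them is nonzero. A nonzero tag occurs with probability $|J_0|<\eta$. By Lemma~\ref{l:tag}(b), some law in $\M(\G)$ within $2\eta$ of $P$ has $\Delta\ne0$.

\paragraph{Case L1.}
By case L2, we may assume that $j$ has no descendant in $S$. The law of $(X_i,X_S)$ then does not involve $Q_j$. Its density is bounded above and away from zero, so $q_i(X_S)\ge h$ for some $h>0$.

First make $Q_j$ continuous in the parents. Take a continuous partition of unity $(\omega_c)$ on $(0,1)$ that agrees with the cell indicators outside a set of small measure. Replace $Q_j(u\mid x)$ by
\[
\sum_{c}Q_j(u\mid c)\prod_{k\in\pa(j)}\omega_{c_k}(x_k),
\]
where $c$ ranges over tuples of parent cells. This preserves C1 and C2 and changes the law arbitrarily little. The new $Q_j$ is piecewise linear in $u$, with slopes bounded away from zero. Now define
\[
\widetilde Q_j(u\mid x)=Q_j(u\mid x)-\epsilon\,\mathrm{dist}\big(u,[0,1]\setminus A_{ij}\big)\,I\{x_i<h\}.
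\]
For small $\epsilon>0$ this also satisfies C1 and C2. As $\epsilon\to0$, its densities converge almost everywhere to those of $Q_j$, so the laws converge in total variation.

Fix $X_S=z$, and put $\Phi(x)=F_j(q_j(z)\mid x,z)$. This function is continuous on a connected cube and has conditional mean $\sigma$. Hence $\Phi(x^*)=\sigma$ for some $x^*$. Let $x'$ agree with $x^*$ outside coordinate $i$, and let $x_i'<h$. We claim that $u=\Phi(x')$ lies in $A_{ij}$. Otherwise C2 gives $Q_j(u\mid x^*,z)=Q_j(u\mid x',z)=q_j(z)$. This forces $u=\sigma\in A_{ij}$, a contradiction.

Thus the open set $\{x:x_i<h,\ \Phi(x)\in A_{ij}\}$ is nonempty and has positive conditional probability. We have $\widetilde F_j(q_j(z)\mid x,z)\ge\Phi(x)$ everywhere, with strict inequality on this set. Therefore $\widetilde q_j(z)<q_j(z)$.

On the event $\{X_i>q_i(z)\}$, the equation for $X_j$ is unchanged and has a positive density. It follows that
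\[
P\{X_i>q_i(X_S),\ X_j\le q_j(X_S)\}=\sigma-\tau\sigma-\Delta
\]
strictly decreases when $Q_j$ is replaced by $\widetilde Q_j$. At least one of these two laws has $\Delta\ne0$, and both can be taken arbitrarily close to $P$. \qed

\subsection*{Proof of Theorem~\ref{t:eq}}

We first prove the final statement. The following rules use only two facts: the queries in \eqref{e:lm} are null, and local queries are not.
\begin{enumerate}
\item Corollary~\ref{c:qgm} gives the skeleton of $G_\tau$ for each $\tau\in\Lambda$. This determines the skeleton of $G$, the sets $A_{kv}\cap\Lambda$, and which edges have proper labels.

\item Let the edge between $i$ and $j$ have a proper label. Choose $\tau\in\Lambda$ inside the label and $\sigma\in\Lambda$ outside it. If $i\to j$, then $\Delta_{\tau,\sigma}(i,j\mid S)=0$ for $S=\pa_\sigma(j)$. If $j\to i$, L1 shows that no $S$ gives this null. This orients all edges with proper labels and determines the marked vertices.

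\item For a marked vertex $j$, Corollary~\ref{c:order}(a) determines $\nd(j)$. The parents of $j$ are its neighbours in $\nd(j)$. In particular, this determines the v-structures at $j$.

\item Let $i-k-j$ be unshielded in $G$, with $k$ unmarked. If it is a collider, both labels are full, and by L3 no $S\ni k$ gives a null. If it is not, let $j$ be the later endpoint in a topological order. Then $S=\pa(j)$ contains $k$ and gives a null. This determines the remaining v-structures.
\end{enumerate}

Theorem~\ref{t:sep} shows that (a) implies (b).

To see that (b) implies (c), note that the queries in \eqref{e:lm} are band-separated, by Theorem~\ref{t:sep}. Local queries are not, by Theorems~\ref{t:sep} and~\ref{t:gen}. So the four rules apply to the band separation relation itself, with $\Lambda=(0,1)$. They recover everything listed in (c).

Finally, assume (c). We use the following result of \citet{chick}. If two DAGs have the same skeleton and v-structures, one can be turned into the other by reversing, one at a time, exactly the edges on which they differ. Every intermediate graph is a DAG, and each edge $a\to b$ satisfies $\pa(b)=\pa(a)\cup\{a\}$ when it is reversed.

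By (c), every edge at a marked vertex has the same direction in both graphs. So each reversed edge joins two unmarked vertices. With $N=\pa(a)$, Bayes' rule gives positive kernels $f_a'$ and $f_b'$ such that, almost everywhere,
\[
f_a(x_a\mid x_N)\,f_b(x_b\mid x_a,x_N)=f_b'(x_b\mid x_N)\,f_a'(x_a\mid x_b,x_N).
\]
Condition C2 is vacuous at $a$ and $b$, and no other kernel changes. Each reversal therefore preserves the model, which proves (a). \qed

\end{document}
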